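\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\e{\mathrm{e}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\Ent{\mathrm{Ent}}
\def\Sine{\mathrm{Sine}_\beta}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{cor}{Corollary}

\begin{document}

\title{A flat mean level density forces bulk universality:\\
$\beta$-ensembles with arbitrary weights and their gap ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, for every $\beta>0$, a sequence of $\beta$-ensembles on the line converges locally to the $\Sine$ process if and only if its mean level density converges vaguely to Lebesgue measure. The one-body weights are arbitrary: they may be singular and may vary freely along the sequence. It follows that the empirical distribution of the ratios of consecutive level spacings has the universal limit whenever the normalized mean level density converges in total variation to an absolutely continuous law. We then take ensembles of $N$ levels whose density of states is a prescribed compactly supported measure $\mu$ of finite logarithmic energy. Their gap-ratio distribution is universal if $\mu$ is absolutely continuous. It is universal along a set of $N$ of logarithmic density one if $\mu$ has finite $s$-energy for every $s<1$. It is not universal for the symmetric Cantor measure of any dimension $d<1$.
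\end{abstract}

\section{Introduction}

The ratio of two consecutive level spacings \cite{OH,Atas} has become a standard test for quantum chaos, because it can be compared with random matrix theory without knowing the density of states (DOS). For the unitary class its limiting distribution was determined by Nishigaki \cite{N24}, who also computed it for the circular unitary ensemble of finite rank and used it to study the Riemann zeros \cite{N25}. These are calculations at constant DOS. Their use elsewhere rests on a premise recalled at the start of \cite{N25}, namely that the gap ratio does not feel the DOS.

Behind this premise is an older principle: the one-body potential of an invariant ensemble should affect the local statistics only through the mean level density, provided that this density varies slowly on the scale of a spacing. Balian \cite{Balian} introduced ensembles with a prescribed DOS in this spirit. Bogomolny and Keating \cite[Sect.\,II]{BK} based their derivation of the correlations of the Riemann zeros on the principle, and remarked that they knew of no general proof.

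The universality theorems in the literature put their hypotheses on the potential. For general $\beta$ they ask for smoothness and for a regular equilibrium measure \cite{BEY,Shch,BFG}. For $\beta=2$, Lubinsky \cite{Lub} and Levin and Lubinsky \cite{LL} reduced universality to the behavior of the kernel on the diagonal, under local assumptions on the weight. Eichinger, Luki\'c and Woracek \cite{ELW} found a necessary and sufficient condition for a fixed orthogonality measure. These three works depend on orthogonal polynomials. The characterizations of $\Sine$ by its free energy \cite{EHL}, its Dobrushin-Lanford-Ruelle (DLR) equations \cite{DHLM,Ass,CL} and its loop equations \cite{BH} all presuppose that no microscopic one-body potential survives in the limit.

The aim of this article is to prove the principle for all $\beta>0$, with no hypothesis on the potential. Theorem 1 states that local convergence to $\Sine$ is equivalent to local convergence of the mean level density to a constant. Thus the one-point function alone decides whether all correlation functions have the $\Sine$ limit. Theorems 2 and 3 use this to determine how rough a DOS the gap ratio can tolerate. We obtain no rates of convergence, and we do not treat local limits with nonconstant density, such as spectral edges.

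The difficulty is that a local limit feels an unknown one-body potential. We compare the limit only with trial states that have, on average, exactly its mean density, so that the potential cancels. This is the mechanism of the Hohenberg-Kohn-Mermin theorem \cite{HKM}, used here in a window of an infinite system. We apply it first in a Mermin-Wagner argument, which gives translation invariance (cf.\ \cite{FP,Leb}; stationarity without a potential is proved in \cite{CL}). We apply it again in an entropy comparison with the circular ensemble. That comparison, and the passage from entropy to spacings by convexity, follow the scheme that Assiotis \cite{Ass} introduced for stationary DLR solutions without a potential.

The article is organized as follows. Section 2 states the criterion and proves a fluctuation bound that is uniform in the weight. Section 3 identifies the local limits with flat density. Section 4 derives the universality of the gap-ratio distribution. Section 5 treats ensembles with a prescribed DOS and locates the threshold at dimension one.

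\section{Log-gases with arbitrary weights}

\subsection{Criterion for universality}

Fix $\beta>0$. A \emph{log-gas} is a point process $X=\sum_{i=1}^N\delta_{x_i}$ on $\R$ with law
\begin{equation}
\frac1Z\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^N\sigma(dx_i),\qquad 0<Z<\infty,
\label{gas}
\end{equation}
where the \emph{weight} $\sigma$ is any locally finite positive measure. Its mean level density is the measure $\rho=\E X$. We write $X(\phi)=\int\phi\,dX$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\Ent$ for relative entropy. An affine image of a log-gas is a log-gas, so we may work in microscopic units.

The circular $\beta$-ensemble with $k$ points and circumference $L$ has density proportional to $\prod_{i<j}|\sin(\pi(x_i-x_j)/L)|^\beta$. As $k\to\infty$ with $k/L\to1$, it converges in law for the vague topology to $\Sine$, a simple stationary point process of intensity one \cite{KS,VV}.

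For a simple configuration listed in increasing order, put $s_i=x_{i+1}-x_i$ and $r_i=s_{i+1}/s_i$. For a bounded function $\psi$ on $(0,\infty)^m$, put $\psi_i=\psi(s_i,\dots,s_{i+m-1})$. The joint law of $m$ consecutive spacings of $\Sine$ (its Palm law) is defined by
\[
\langle\psi\rangle=\E_{\Sine}\sum_{x_i\in(0,1]}\psi_i .
\]
For $\beta=m=2$ this is the law $P^{(0)}_{\rm c}$ of \cite{N24,N25}, and the induced law of $r_i$ is $P^{(0)}_{\rm r}$.

\begin{thm}
Let $X_n$ be log-gases with the same $\beta>0$, arbitrary numbers of levels and arbitrary weights $\sigma_n$. Then $X_n$ converges in law to $\Sine$ if and only if $\rho_n=\E X_n$ converges vaguely to Lebesgue measure. In that case $\E[X_n(\phi_1)\cdots X_n(\phi_p)]$ also converges to its $\Sine$ value for all $\phi_1,\dots,\phi_p\in C_c(\R)$.
\end{thm}

\subsection{Fluctuations of linear statistics}

The first tool uses two copies of the gas and their height difference, a familiar device for random surfaces \cite{Shef}.

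\begin{lem}
Let $X$ be a log-gas and $\phi$ a Lipschitz function vanishing outside a bounded interval $I$. Put $A=|I|\,\|\phi'\|_\infty$. Then
\[
\E\exp\bigl(X(\phi)-\rho(\phi)\bigr)\le\exp(2A+2A^2/\beta).
\]
Consequently, with $C_p$ depending only on $p$ and $\beta$,
\begin{equation}
\|X(\phi)-\rho(\phi)\|_p\le C_pA .
\label{mom}
\end{equation}
\end{lem}

\begin{proof}
Restricting $\sigma$ to a large interval and mollifying it approximates the law (\ref{gas}) weakly. So we may assume that $\sigma$ has a density. Let $X'$ be an independent copy of $X$. By Jensen's inequality it suffices to bound $\E\,\e^Y$, where $Y=X(\phi)-X'(\phi)$.

Condition on the union $y_1<\dots<y_{2N}$ of the two configurations, and write $X-X'=\sum_a\varepsilon_a\delta_{y_a}$. The weight drops out. The signs $\varepsilon_a=\pm1$ sum to zero, and their law is proportional to $\exp(\frac\beta2\sum_{a<b}\varepsilon_a\varepsilon_b\log|y_a-y_b|)$.

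Let $G_0=\R\setminus[y_1,y_{2N}]$ and $G_a=(y_a,y_{a+1})$ for $0<a<2N$, with indices read cyclically. Let $H$ be the step function with value $H_a$ on $G_a$, where $H_a-H_{a-1}=\varepsilon_a$. Take $\delta$ smaller than all gaps. Let $\ell$ be the even function equal to $\log|x|$ for $|x|\ge\delta$ and to $\log\delta-1+|x|/\delta$ otherwise. Then $\ell''=(2/\delta)\delta_0-x^{-2}1_{|x|>\delta}$, and two integrations by parts give
\[
\sum_{a,b}\varepsilon_a\varepsilon_b\,\ell(y_a-y_b)=-\frac12\iint_{|x-y|>\delta}\frac{(H(x)-H(y))^2}{(x-y)^2}\,dx\,dy .
\]
Hence the law of the signs is proportional to $\exp(-\frac\beta4\sum_{a<b}J_{ab}(H_a-H_b)^2)$, where $J_{ab}=\int_{G_a}\int_{G_b}(x-y)^{-2}dx\,dy$ for nonadjacent $a,b$. For adjacent $a,b$ we have $(H_a-H_b)^2=1$, so $J_{ab}$ may be chosen freely. Put $w_a=|G_a\cap I|/|I|$. Then $\sum w_a=1$, and we may assume $J_{ab}\ge w_aw_b$ for all pairs.

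Let $\mathcal H$ be the set of integer vectors with $H_a\equiv a\pmod 2$ and $|H_a-H_{a-1}|=1$. It is closed under coordinatewise maximum and minimum. For $z\in\R$ let $\nu_z$ be the probability measure on $\mathcal H$ proportional to
\[
\exp\Bigl(-\frac\beta4\sum_{a<b}(J_{ab}-w_aw_b)(H_a-H_b)^2-\frac\beta4\sum_aw_a(H_a-z)^2\Bigr).
\]
With $\bar H=\sum w_aH_a$ we have
\[
\sum_aw_a(H_a-z)^2=\sum_{a<b}w_aw_b(H_a-H_b)^2+(\bar H-z)^2 .
\]
Summing over even shifts of $H$ and integrating over $z\in[-1,1)$ turns the last term into a Gaussian integral independent of the signs. So the law of the signs is a mixture of their laws under $\nu_z$, $|z|\le1$.

Now $Y=-\int\phi'H\,dx=\sum_aw_a\gamma_aH_a$ with $|\gamma_a|\le A$. The tilted measure $\tilde\nu_z\propto\e^Y\nu_z$ is obtained by replacing $z$ with $z+2\gamma_a/\beta$ in the $a$-th term. All these measures satisfy the FKG lattice condition. Put $M=\lceil1+2A/\beta\rceil$. The density of $\nu_M$ with respect to $\tilde\nu_z$ is increasing in $H$, and that of $\nu_{-M}$ is decreasing. By the FKG inequality \cite{FKG}, applied on finite truncations of $\mathcal H$,
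\[
\nu_{-M}(H_a)\le\tilde\nu_z(H_a)\le\nu_M(H_a).
\]
The reflection $H\mapsto\pm2M-H$ preserves $\nu_{\pm M}$, so the two bounds equal $-M$ and $M$. Convexity of $t\mapsto\log\nu_z(\e^{tY})$ then gives
\[
\log\nu_z(\e^Y)\le\tilde\nu_z(Y)\le AM\le2A+2A^2/\beta .
\]
For (\ref{mom}), apply the result to $\pm\phi/A$.
\end{proof}

This proves the easy half of Theorem 1. If $X_n\to\Sine$ and $\phi$ is Lipschitz with compact support, then $X_n(\phi)$ is tight, so (\ref{mom}) forces $\rho_n(\phi)$ to be bounded. Hence $X_n(\phi)$ is bounded in every $L^p$, and all moments converge, including the first.

\begin{lem}
Let $X$ be either a point process with mean density $dx$ that satisfies (\ref{mom}), or a circular $\beta$-ensemble of density one. Then for every interval or arc $I$,
\begin{equation}
\bigl\|X(I)-|I|\bigr\|_2\le C|I|^{1/4}.
\label{disc}
\end{equation}
\end{lem}

\begin{proof}
For $|I|\le1$, (\ref{mom}) bounds $\E X(I)^3$. Therefore
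\[
\E X(I)^2\le\bigl(\E X(I)\,\E X(I)^3\bigr)^{1/2}\le C|I|^{1/2}.
\]
For $|I|>1$, use a dyadic partition of unity near each endpoint. It writes $1_I$ as a sum of $\O(\log(2+|I|))$ Lipschitz functions with $A=\O(1)$, plus a bounded remainder supported on two unit intervals. This gives a logarithmic bound, which is stronger than (\ref{disc}).

The map $x\mapsto\tan(\pi x/L)$ turns a circular ensemble into a log-gas and has bounded distortion on $|x|\le L/4$. By rotation invariance, (\ref{mom}) holds for test functions supported on any half circle. The same proof applies after cutting $I$ into four arcs.
\end{proof}

\section{Local limits with flat density}

\subsection{Preliminary}

Assume from now on that $\rho_n\to dx$ vaguely. The sequence $X_n$ is tight. Pass to a subsequence converging in law to a point process $X$; we must show that $X$ is $\Sine$. By Lemma 1, $X$ has mean density $dx$ and satisfies (\ref{mom}). Thus $D=X-dx$ obeys (\ref{disc}), and $X$ almost surely avoids any given countable set.

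Let $\Lambda=(-R,R)$ with $R\ge1$. The field of the exterior fluctuations, $g(x)=\int_{\Lambda^c}\log|1-x/y|\,D(dy)$, is defined by integration by parts:
\[
g(x)=-\int_R^\infty\Bigl(\frac1{y-x}-\frac1y\Bigr)D([R,y])\,dy-\int_R^\infty\Bigl(\frac1{y+x}-\frac1y\Bigr)D([-y,-R])\,dy .
\]
By (\ref{disc}) the integrals converge at infinity, and $g$ is also the limit of the smooth truncations of the original integral. Almost surely $g$ is continuous on $\bar\Lambda$, with $g(0)=0$. Differentiating and using (\ref{disc}), we get
\begin{equation}
\Bigl\|\sup_{|x|\le R-d}|g^{(j)}(x)|\Bigr\|_2\le Cd^{1/4-j},\qquad j=1,2,\quad 0<d\le R,
\label{gb}
\end{equation}
with $C$ independent of $R$.

\subsection{Conditional distributions}

Let $\omega$ denote the restriction of $X$ to $\Lambda^c$ together with the number $k=X(\Lambda)$.

\begin{prop}
For each $R$ there is a deterministic $h\in L^1(\Lambda)$ such that, given $\omega$, the points of $X$ in $\Lambda$ have density
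\begin{equation}
q_\omega(x_1,\dots,x_k)\propto\prod_{i<j}|x_i-x_j|^\beta\prod_i\e^{\beta g(x_i)+h(x_i)} .
\label{dlr}
\end{equation}
In particular, $X$ is simple.
\end{prop}

\begin{proof}
Constants in this proof may depend on $R$.

\emph{Step 1: the exterior field converges.} Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ on $[-2R,2R]$ and supported in $[-4R,4R]$. Put
\[
g_n(x)=\int_{\Lambda^c}\log|1-x/y|\,\bigl(X_n-\chi\,dy-(1-\chi)\rho_n\bigr)(dy).
\]
Decompose $1-\chi$ dyadically. In the piece at distance $2^jR$, the $x$-derivative of the integrand is a test function with $A=\O(2^{-j})$. By (\ref{mom}), the supremum of that piece over $\bar\Lambda$ has $L^2$ norm $\O(2^{-j})$, uniformly in $n$. Since $X$ has no points at $\pm R$, it follows that $(X_n,g_n)\to(X,g)$ in law, with $g_n$ converging in $C(\bar\Lambda)$. (The probability that $X_n$ has a point at $\pm R$ tends to zero, and we ignore this event.) The part $g^{\rm far}$ of $g$ cut off by $1-\chi$ has $\E\|g^{\rm far}\|_\infty^2<\infty$.

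\emph{Step 2: the law of one point.} For a configuration $\eta$ with exterior field $g$, put
\[
\Pi(x,\eta)=\e^{\beta g(x)}\prod_{x'\in\eta\cap\Lambda}|x-x'|^\beta ,
\]
and define $\Pi_n$ in the same way with $g_n$. The terms subtracted in $g_n$ are deterministic and can be absorbed in the weight. So there is a probability measure $\tilde\sigma_n$ on $\Lambda$ such that a point $x\in X_n\cap\Lambda$, given the other points $\eta=X_n-\delta_x$, has law proportional to $\Pi_n(x,\eta)\tilde\sigma_n(dx)$. Hence
\[
\E\sum_{x\in X_n\cap\Lambda}\int\Phi(x,y,\eta,g_n)\,\Pi_n(y,\eta)\,\tilde\sigma_n(dy)
\]
is unchanged if the first two arguments of $\Phi$ are exchanged. Along a further subsequence, $\tilde\sigma_n$ converges to a probability measure $\sigma$ on $\bar\Lambda$. The symmetry passes to the limit for bounded continuous $\Phi$ that vanish when $\|g\|_\infty+\eta(\chi)$ is large.

Disintegrate the measure $\E\sum_{x\in X\cap\Lambda}\delta_{(x,X-\delta_x)}$, of total mass $2R$, as $\kappa_\eta(dx)\,\mathcal C(d\eta)$. We have shown that $\kappa_\eta(dx)\Pi(y,\eta)\sigma(dy)$ is symmetric in $x,y$ for $\mathcal C$-almost every $\eta$. Almost every $\eta$ avoids the atoms of $\sigma$, so $Z(\eta)=\int\Pi(y,\eta)\sigma(dy)>0$. Integrating over $y$ gives
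\begin{equation}
\kappa_\eta(dx)=Z(\eta)^{-1}\Pi(x,\eta)\,\sigma(dx).
\label{one}
\end{equation}

\emph{Step 3: the limiting weight.} Since $\E X=dx$, (\ref{one}) gives $dx=\e^{-h(x)}\sigma(dx)$, where
\[
\e^{-h(x)}=\int Z(\eta)^{-1}\Pi(x,\eta)\,\mathcal C(d\eta).
\]
This function is lower semicontinuous by Fatou's lemma. It is positive at every $x\in\bar\Lambda$, because almost every $\eta$ avoids $x$. So $h$ is bounded above and $\sigma=\e^hdx$.

For integrability, note that $dx/2R$ is the mixture of the $\kappa_\eta$ under $\mathcal C/2R$. By convexity of entropy and Jensen's inequality,
\[
-\frac1{2R}\int_\Lambda h\,dx-\log2R=\Ent\Bigl(\frac{dx}{2R}\Big|\sigma\Bigr)
\le\int\Bigl(\sup_x\log\Pi-\int\log\Pi\,d\sigma\Bigr)\frac{\mathcal C(d\eta)}{2R}.
\]
As $\sigma$ has a bounded density, the integrand is at most $C(1+X([-4R,4R])+\|g^{\rm far}\|_\infty)$. This is integrable against $\mathcal C$ by the Cauchy-Schwarz inequality. Thus $h\in L^1(\Lambda)$.

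\emph{Step 4: the joint law.} Given $\omega$, label the interior points at random. Resampling each of them in turn by (\ref{one}) preserves their joint law and produces an absolutely continuous one. By (\ref{one}), the ratio of its density to the right side of (\ref{dlr}) does not depend on any single coordinate. It is therefore constant.
\end{proof}

We have no control of $h$ as $R$ grows. The next two subsections are arranged so that $h$ cancels exactly.

\subsection{Translation invariance}

\begin{prop}
$X$ is stationary.
\end{prop}

\begin{proof}
Fix $t\in\R$ and $\xi\in C_c^\infty(-1,1)$ with $\xi=t$ near $0$. For large $R$ the maps $S_\pm(x)=x\pm\xi(x/R)$ are diffeomorphisms of $\Lambda$. Their inverses have the form
\[
T_\pm(x)=x+a_\pm(x/R),\qquad a_\pm=\mp\xi+R^{-1}\xi\xi'+\O(R^{-2})\quad\text{in }C^2 .
\]
Extend them by the identity outside $\Lambda$. They leave $\omega$ unchanged, so by (\ref{dlr})
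\begin{align*}
\Ent(T_\pm X|X)=\E\Bigl[&-\sum_i\log T_\pm'(x_i)-\beta\sum_{i<j}\log\frac{T_\pm x_i-T_\pm x_j}{x_i-x_j}\\
&+\sum_i\bigl((\beta g+h)(x_i)-(\beta g+h)(T_\pm x_i)\bigr)\Bigr],
\end{align*}
where the sums run over the points in $\Lambda$. We add the two entropies and examine each term.

The mean density of $T_\pm X$ is $S_\pm'(x)dx$, and $S_+'+S_-'=2$. Hence the terms with $h$ cancel. Since $T_+'T_-'=1+\O(R^{-2})$, the Jacobians contribute $\O(R^{-1})$. The terms with $g$ are bounded by $Ck(R^{-1}\sup|g'|+\sup|g''|)$, with suprema taken over a set at distance of order $R$ from $\pm R$. By (\ref{gb}) their expectation is $\O(R^{-3/4})$.

For the pair terms write $[f](u,v)=(f(u)-f(v))/(u-v)$. Then
\[
-\sum_\pm\log\frac{T_\pm x-T_\pm y}{x-y}=\frac1{R^2}\bigl([\xi]^2-[(\xi^2)']\bigr)\Bigl(\frac xR,\frac yR\Bigr)+\O(R^{-3}).
\]
By (\ref{disc}), the expected sum over pairs converges to the corresponding integral. Integration by parts gives
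\[
-\iint_{(-1,1)^2}[(\xi^2)']=2\int\xi(u)^2\Bigl(\frac1{1-u}+\frac1{1+u}\Bigr)du=\iint_{\R^2\setminus(-1,1)^2}[\xi]^2 .
\]
Therefore
\begin{equation}
\lim_{R\to\infty}\bigl(\Ent(T_+X|X)+\Ent(T_-X|X)\bigr)=\frac\beta2\iint_{\R^2}[\xi]^2 .
\label{mw}
\end{equation}

The right side is a multiple of the squared $\dot H^{1/2}$ norm of $\xi$. Take $\xi(u)=(t/p)\sum_{j=1}^p\xi_0(2^ju)$, where $\xi_0\in C_c^\infty(-1,1)$ equals $1$ near $0$. The $\dot H^{1/2}$ inner product of the $i$-th and $j$-th dilates of $\xi_0$ is $\O(2^{-|i-j|})$, so (\ref{mw}) is $\O(t^2/p)$. On any bounded set, $T_+X$ is the translate of $X$ by $-t$ once $R$ is large. Apply Pinsker's inequality and let $R\to\infty$, then $p\to\infty$.
\end{proof}

\subsection{Comparison with the circular ensemble}

Identify the endpoints of $\Lambda$, and let $p_k$ be the density of the circular $\beta$-ensemble with $k$ points on this circle.

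\begin{prop}
$\E\,\Ent(q_\omega|p_k)\le CR^{1/2}$, with $C$ independent of $R$.
\end{prop}

\begin{proof}
Given $\omega$, let $X'$ be a sample from $p_k$, independent of $X$. By rotation invariance, its mean density on $\Lambda$ is $(\E k/2R)\,dx=dx$.

The measure $D'=X'-dx$ also obeys (\ref{disc}) for $I\subset\Lambda$. Indeed, by Lemma 2 the conditional variance of $X'(I)$ is at most $C(k|I|/2R)^{1/2}$, whose mean is at most $C|I|^{1/2}$. The conditional mean of $D'(I)$ is $D(\Lambda)|I|/2R$, whose $L^2$ norm is at most $C|I|^{1/4}$.

Put $\mathcal G(x)=\log\frac{\pi x/2R}{\sin(\pi x/2R)}$. This function is convex on $(-2R,2R)$ and vanishes at $0$. It satisfies $\mathcal G''(x)\le C(2R-|x|)^{-2}$, and $|\mathcal G'(x)|\le C/R$ for $|x|\le R$. Up to a constant depending on $\omega$, $\log(q_\omega/p_k)$ equals
\[
W=\frac\beta2\sum_{i,j}\mathcal G(x_i-x_j)+\beta\sum_ig(x_i)+\sum_ih(x_i).
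\]
Since $\int p_k\log(q_\omega/p_k)\le0$, we have $\E\,\Ent(q_\omega|p_k)\le\E[W(X)-W(X')]$. The processes $X$ and $X'$ have the same mean density. So the terms with $h$ cancel, as do the parts of the double sum that are constant or linear in $D$ and $D'$. What remains is
\[
\beta\,\E\bigl[B(D)-B(D')\bigr],\qquad B(D)=\frac12\iint_{\Lambda^2}\mathcal G(x-y)\,D(dx)D(dy)+\int_\Lambda g\,dD .
\]

Let $F(x)=D((-R,x])$ for $x<0$, and $F(x)=-D((x,R))$ for $x\ge0$. Then $dD=dF+D(\Lambda)\delta_0$ on $\Lambda$, and $\|F(x)\|_2\le C(R-|x|)^{1/4}$. Almost surely $F$ vanishes linearly at $\pm R$. Using $\mathcal G(0)=g(0)=0$ and integrating by parts,
\[
B(D)=-\frac12\iint\mathcal G''(x-y)F(x)F(y)\,dx\,dy-D(\Lambda)\int\mathcal G'F\,dx-\int g'F\,dx .
\]
Put $a=R-|x|$ and $b=R-|y|$, so that $2R-|x-y|\ge a+b$. By the Cauchy-Schwarz inequality and (\ref{gb}),
\[
\E|B(D)|\le C\int_0^R\!\!\int_0^R\frac{(ab)^{1/4}}{(a+b)^2}\,da\,db+CR^{1/2}+C\int_0^Ra^{-1/2}da\le CR^{1/2}.
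\]
The same argument bounds $\E|B(D')|$. These bounds also justify the expectations taken above.
\end{proof}

\subsection{Distributions of consecutive spacings}

Fix $\psi\in C_c^1((0,\infty)^m)$. For $k$ points on the circle, let $s=(s_1,\dots,s_k)$ be the cyclic spacings, read from a uniformly chosen point. Put $\Sigma(s)=\sum_{i=1}^k\psi_i$, with indices taken modulo $k$. The function $\psi$ is bounded and Lipschitz in the variables $\log s_i$. Hence for two spacing vectors $s,t$,
\begin{equation}
|\Sigma(s)-\Sigma(t)|^2\le C\Bigl(\sum_i\frac{|s_i-t_i|}{s_i+t_i}\Bigr)^2\le Ck\sum_i\Bigl(\frac{s_i-t_i}{s_i+t_i}\Bigr)^2 .
\label{lip}
\end{equation}

Let $k\ge3$. Under $p_k$ the vector $s$ has density proportional to $\e^{-U}$ on the simplex $\sum s_i=2R$, where
\[
U(s)=-\beta\sum_{i<j}\log\sin\frac{\pi(s_i+\dots+s_{j-1})}{2R}.
\]
Every term is convex. The $k$ terms from neighboring points equal $-\beta\log s_i+\beta\mathcal G(s_i)$ up to a constant. With (\ref{lip}), this gives
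\[
U(s)+U(t)-2U\Bigl(\frac{s+t}2\Bigr)\ge\beta\sum_i\log\frac{(s_i+t_i)^2}{4s_it_i}\ge\frac ck\,|\Sigma(s)-\Sigma(t)|^2 .
\]
As in \cite{Maurey}, the Pr\'ekopa-Leindler inequality now yields
\[
p_k(\Sigma\le a)\,p_k(\Sigma\ge a+u)\le\e^{-cu^2/k},\qquad a\in\R,\ u>0 .
\]
Taking $a$ or $a+u$ to be a median shows that $(\Sigma-p_k(\Sigma))/\sqrt k$ is sub-Gaussian, uniformly in $k$ and $R$. The entropy inequality $q(f)\le\Ent(q|p)+\log p(\e^f)$ then gives
\[
q_\omega\bigl((\Sigma-p_k(\Sigma))^2\bigr)\le Ck\bigl(1+\Ent(q_\omega|p_k)\bigr).
\]
This is trivial for $k<3$. By Proposition 3 and the Cauchy-Schwarz inequality, $\E|\Sigma-p_k(\Sigma)|\le CR^{3/4}$.

By rotation invariance, $p_k(\Sigma)/2R$ is the mean of $\sum_{x_i\in(0,1]}\psi_i$ in the circular ensemble. It tends to $\langle\psi\rangle$ when $R\to\infty$ and $k/2R\to1$, with uniform integrability supplied by Lemma 2. Moreover $k/2R\to1$ in $L^2$, and $\Sigma$ differs from $\sum_{x_i\in\Lambda}\psi_i$ by $\O(1)$. We conclude that
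\begin{equation}
\frac1{2R}\sum_{x_i\in X\cap\Lambda}\psi_i\longrightarrow\langle\psi\rangle\quad\text{in }L^1,\qquad R\to\infty .
\label{lln}
\end{equation}

By Proposition 2, the left side has mean $\E\sum_{x_i\in(0,1]}\psi_i$ for every $R$. So $X$ and $\Sine$ have the same Palm law of $m$ consecutive spacings, for every $m$. Both are stationary, simple and of intensity one, and both have infinitely many points on each half-line by (\ref{disc}). The Palm inversion formula gives $X=\Sine$ in law. This completes the proof of Theorem 1. \qed

\medskip
In particular, (\ref{lln}) holds for $\Sine$. It extends to all bounded continuous $\psi$ by approximation in $L^1$ of the Palm law.

\section{Gap-ratio distribution}

\subsection{Universality without unfolding}

Let $X_N$ be a log-gas with $N$ levels and mean density $\rho_N$. Here $N$ may tend to infinity along any sequence. Define the quantile function
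\[
f_N(u)=\inf\{x:\rho_N((-\infty,x])\ge u\},\qquad 0<u<N,
\]
with $f_N=-\infty$ for $u\le0$ and $f_N=+\infty$ for $u\ge N$. Let $u$ be uniform on $(0,N)$. We call $(\rho_N)$ \emph{flat in measure} if, for every $t\in\R$,
\begin{equation}
\frac{f_N(u+t)-f_N(u)}{f_N(u+1)-f_N(u)}\longrightarrow t\quad\text{in probability},
\label{flat}
\end{equation}
an undefined ratio counting as a failure. This is a precise form of the condition that the DOS varies slowly on the scale of a spacing.

\begin{thm}
For every $\beta>0$ and arbitrary weights, the following are equivalent.
\begin{itemize}
\item[(i)] $(\rho_N)$ is flat in measure.
\item[(ii)] There are sets $\mathcal U_N\subset(0,N)$ of measure $N-o(N)$ and scales $\ell_N(u)>0$ with the following property. For every choice of $u_N\in\mathcal U_N$, the image of $X_N$ under $x\mapsto(x-f_N(u_N))/\ell_N(u_N)$ converges in law to $\Sine$.
\end{itemize}
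They imply that the gap ratios are universal, in the following sense.
\begin{itemize}
\item[(iii)] For every $m$ and every bounded continuous $\psi$ on $(0,\infty)^m$ that is invariant under dilations, $N^{-1}\sum_{i\le N-m}\psi_i\to\langle\psi\rangle$ in $L^1$.
\end{itemize}
In particular, under (i) the empirical distribution of $r_1,\dots,r_{N-2}$ converges in probability to the gap-ratio distribution of $\Sine$.
\end{thm}

\begin{proof}
The rescaled mean density at $u$ is the image of Lebesgue measure under the monotone map $t\mapsto(f_N(u+t)-f_N(u))/\ell_N(u)$, which fixes $0$. It converges vaguely to $dx$ exactly when this map converges pointwise to the identity. So (ii) implies (i), by Theorem 1. Conversely, assume (i) and put $\ell_N(u)=f_N(u+1)-f_N(u)$. A diagonal argument gives sets $\mathcal U_N$ on which (\ref{flat}) holds uniformly for each rational $t$, and hence for each real $t$ by monotonicity. Theorem 1 gives (ii).

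For (iii), put $Y_N=\sum_{i\le N-m}(\psi_i-\langle\psi\rangle)\delta_{x_i}$. Let $Y$ be the same signed measure for $\Sine$. Fix $K>0$ and put $I_u=(f_N(u),f_N(u+K)]$ for $u\in\R$. Every real $x$ lies in $I_u$ for a set of $u$ of measure exactly $K$. Therefore
\[
Y_N(\R)=\frac1K\int Y_N(I_u)\,du,\qquad \int\rho_N(I_u)\,du=KN .
\]
Since $\psi$ is dilation invariant, (ii) and uniform integrability give $\E|Y_N(I_u)|\to\E|Y((0,K])|$, uniformly for $u\in\mathcal U_N$. Likewise $\rho_N(I_u)\to K$ there. The remaining $u$ therefore contribute at most $C\int_{\R\setminus\mathcal U_N}\rho_N(I_u)\,du=o(N)$. Hence
\[
\limsup_NN^{-1}\E|Y_N(\R)|\le K^{-1}\E|Y((0,K])| .
\]
The right side tends to zero as $K\to\infty$, by (\ref{lln}) and stationarity.
\end{proof}

Statement (iii) does not imply (i). If $\sigma$ consists of exactly $N$ atoms, the gas is deterministic, and the atoms may be copied from a typical sample of $\Sine$.

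\subsection{A criterion without microscopic scales}

\begin{cor}
Suppose that $\rho_N/N$ converges in total variation to a probability measure $\mu=\varrho(x)\,dx$. Then (i), (ii) and (iii) hold.
\end{cor}

\begin{proof}
Fix $t>0$. By Fubini's theorem and the continuity of translations in $L^1$,
\[
\int\bigl|\rho_N((E,E+t/N])-t\varrho(E)\bigr|\,dE\le t\,\|\rho_N/N-\mu\|+o(1)\longrightarrow0 .
\]
The same holds for the intervals $(E-t/N,E]$. So the integrands tend to zero in probability when $E$ has law $\mu$. By total variation convergence, this remains true when $E$ has law $\rho_N/N$, which is the law of $f_N(u)$. Also $\log\varrho(E)$ is tight under these laws. By monotonicity in $t$ and a diagonal argument, the mean density rescaled around $E=f_N(u)$ by $\ell_N=1/(N\varrho(E))$ tends to $dx$ outside a set of $u$ of measure $o(N)$. Apply Theorem 1.
\end{proof}

Weak convergence would not suffice. A weight with $N$ equally spaced atoms in $[0,1]$ has $\rho_N/N\to dx$ weakly, and all its gap ratios equal $1$.

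\section{Prescribed density of states}

\subsection{Balian's ensemble}

Let $\mu$ be a compactly supported probability measure with finite logarithmic energy, $-\iint\log|x-y|\,\mu(dx)\mu(dy)<\infty$. In particular, $\mu$ has no atoms. Let $Q_0$ be the law (\ref{gas}) with $\sigma=\mu$. Following Balian \cite{Balian}, consider the law that minimizes $\Ent(\cdot|Q_0)$ among symmetric laws with mean density $N\mu$. It is again a log-gas. This fact belongs to the classical inverse problem \cite{Csi,CCL}, and we include a short proof.

\begin{lem}
For every $N$ and $\beta$ the minimizer exists and is a log-gas with $\rho_N=N\mu$.
\end{lem}

\begin{proof}
Assume $N\ge2$, and cut the line into $2^j$ intervals of equal $\mu$-mass. Minimize $\log Q_0(\e^{\sum h(x_i)})$ over functions $h$ that are constant on each cell and have $\mu(h)=0$. The functional is at least $N\max h-C_j$, so a minimizer $h_j$ exists. The law $Q_j\propto\e^{\sum h_j(x_i)}Q_0$ has the same mean number of points in every cell. For any symmetric $Q$ with that property,
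\begin{equation}
\Ent(Q|Q_0)=\Ent(Q|Q_j)+\Ent(Q_j|Q_0).
\label{pyth}
\end{equation}
For $Q=\mu^{\otimes N}$ the left side is finite, so both terms on the right are bounded in $j$. Taking $Q=Q_l$ with $l>j$ and using Pinsker's inequality shows that $Q_j$ converges in total variation. The limit $Q_\infty$ has mean density $N\mu$. By (\ref{pyth}) and lower semicontinuity it is a minimizer, and $\Ent(\mu^{\otimes N}|Q_\infty)<\infty$.

Thus $dQ_\infty/dQ_0$ is positive almost everywhere. Along a subsequence, $\sum_ih_j(x_i)+c_j$ converges almost everywhere to its logarithm, for suitable constants $c_j$. Fixing typical $x_2,\dots,x_N$ shows that $h_j$, after adding constants, converges $\mu$-almost everywhere to a finite function $h$. So $Q_\infty$ has the form (\ref{gas}) with $\sigma=\e^h\mu$. Finally, $\int\prod_{i\ge2}|x-x_i|^\beta\sigma(dx)$ is finite for two typical tuples with no common point, so $\sigma$ is finite.
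\end{proof}

\subsection{Threshold at dimension one}

Write $\mathcal E_s(\mu)=\iint|x-y|^{-s}\mu(dx)\mu(dy)$ for the $s$-energy.

\begin{thm}
Let $\beta>0$, let $\mu$ be as above, and let $X_N$ be log-gases with $\rho_N=N\mu$.
\begin{itemize}
\item[(a)] If $\mu$ is absolutely continuous, then (i)--(iii) hold.
\item[(b)] If $\mathcal E_s(\mu)<\infty$ for all $s<1$, then (i)--(iii) hold along a set of $N$ of logarithmic density one. This set depends only on $\mu$.
\item[(c)] Let $0<d<1$, and let $\mu$ be the uniform measure on the symmetric two-piece Cantor set of dimension $d$, so that $\mathcal E_s(\mu)<\infty$ for all $s<d$. Then there is $c>0$ such that
\[
\liminf_N\frac1N\,\E\,\#\{i:r_i\ge t\}\ge c\,t^{-d}\qquad\text{for all }t\ge1 .
\]
Along no subsequence does the empirical gap-ratio distribution converge in probability to that of $\Sine$.
\end{itemize}
\end{thm}

Part (b) includes measures carried by sets of zero length. Examples are the Cantor measures whose successive contraction ratios $\theta_j<1/2$ tend to $1/2$ with $\prod2\theta_j=0$.

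\begin{proof}
Part (a) is the Corollary.

(b) We use entropy increments across scales, as in \cite{HS}. Let $f$ be the quantile function of $\mu$ on $[0,1]$, with $f(0)$ and $f(1)$ the ends of the support. For $v\in[0,1]$, let $\ell_j(v)>0$ be the increment of $f$ over the dyadic interval of generation $j$ that contains $v$. Put
\[
e_j=-\int_0^1\log(2^j\ell_j)\,dv .
\]
Keeping only pairs of points in the same cell gives $\mathcal E_s(\mu)\ge2^{-j}\int\ell_j^{-s}dv$. By Jensen's inequality, $e_j\le(1/s-1)j\log2+C_s$ for every $0<s<1$.

The functions $2^j\ell_j$ form a martingale. So for $l>j$ the ratio $\lambda=2^l\ell_l/(2^j\ell_j)$ has mean one, and
\begin{equation}
e_l-e_j=\int_0^1(\lambda-1-\log\lambda)\,dv\ge0 .
\label{inc}
\end{equation}
Thus $e_j$ is nondecreasing and $e_j=o(j)$. For each $p$, the nonnegative sequence $e_{j+p}-e_{j-p}$ therefore has Ces\`aro limit zero. By a diagonal argument, there is a set of $j$ of density one along which it tends to zero for every $p$.

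Fix $p$ and let $j\to\infty$ in this set. By (\ref{inc}), all but a vanishing fraction of the intervals of generation $j-p$ have the following property: the increments of $f$ over their $4^p$ subintervals of generation $j+p$ agree up to factors $1+o(1)$. Let $2^j\le N<2^{j+1}$. In the variable $u=Nv$, the long intervals have length at least $2^p$ and the short ones at most $2^{1-p}$. For fixed $t$, the ratio in (\ref{flat}) is then $t+\O(2^{-p})+o(1)$, outside an event of probability $\O(2^{-p})+o(1)$. Letting $p\to\infty$ proves (i) along these $N$, which have logarithmic density one.

(c) Put $\theta=2^{-1/d}<1/2$ and take the Cantor set in $[0,1]$. An interval $J$ of generation $l$ has length $\theta^l$ and mass $2^{-l}$. It is separated from the rest of the support by a distance comparable to its length or larger. So on the support $1_J$ agrees with a test function having $A=\O(1)$. By Lemma 1, the variance of $X_N(J)$ is bounded uniformly in $N$ and $J$. Choose $K$ so large that $X_N(J)\ge2$ with probability at least $3/4$ whenever $\rho_N(J)\ge K$. Choose $l$ with $K\le N2^{-l}<2K$.

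Fix $j\ge1$. Each of the $2^{l-j}$ intervals of generation $l-j$ has a central gap of length $(1-2\theta)\theta^{l-j}$. With probability at least $1/2$, both intervals of generation $l$ adjacent to that gap contain two levels or more. In that case a spacing of length at most $\theta^l$ is followed by one that crosses the gap, and their ratio is at least $(1-2\theta)\theta^{-j}$. The expected proportion of such ratios is at least
\[
\frac{2^{l-j-1}}N\ge\frac{2^{-j}}{4K}=\frac{(\theta^{-j})^{-d}}{4K},
\]
which proves the lower bound.

It remains to compare with $\Sine$. In the circular ensemble of density one, a spacing has mean one. Its law is log-concave, being a marginal of $\e^{-U}$ (see also \cite{John}). Every such law satisfies $P(s<\delta)\le C\delta$ and $P(s>t)\le C\e^{-t/C}$ with an absolute constant $C$ \cite{Lat}. These bounds pass to $\Sine$. Its gap ratio therefore satisfies $P(r\ge t)=\O(t^{-1}\log t)$, which is less than $c\,t^{-d}$ for large $t$. This excludes convergence along any subsequence.
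\end{proof}

\begin{thebibliography}{99}
\bibitem{OH} V.~Oganesyan and D.~A.~Huse, Phys. Rev. B {\bf 75}, 155111 (2007).
\bibitem{Atas} Y.~Y.~Atas, E.~Bogomolny, O.~Giraud, and G.~Roux, Phys. Rev. Lett. {\bf 110}, 084101 (2013).
\bibitem{N24} S.~M.~Nishigaki, Distributions of consecutive level spacings of Gaussian unitary ensemble and their ratio: ab initio derivation, arXiv:2407.15704.
\bibitem{N25} S.~M.~Nishigaki, Distributions of consecutive level spacings of circular unitary ensemble and their ratio: finite-size corrections and Riemann $\zeta$ zeros, arXiv:2507.10193.
\bibitem{Balian} R.~Balian, Nuovo Cimento B {\bf 57}, 183 (1968).
\bibitem{BK} E.~Bogomolny and J.~P.~Keating, A method for calculating spectral statistics based on random-matrix universality with an application to the three-point correlations of the Riemann zeros, arXiv:1307.6012.
\bibitem{BEY} P.~Bourgade, L.~Erd\H{o}s, and H.-T.~Yau, Duke Math. J. {\bf 163}, 1127 (2014); Commun. Math. Phys. {\bf 332}, 261 (2014).
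\bibitem{Shch} M.~Shcherbina, J. Math. Phys. {\bf 55}, 043504 (2014).
\bibitem{BFG} F.~Bekerman, A.~Figalli, and A.~Guionnet, Commun. Math. Phys. {\bf 338}, 589 (2015).
\bibitem{Lub} D.~S.~Lubinsky, J. Anal. Math. {\bf 106}, 373 (2008).
\bibitem{LL} E.~Levin and D.~S.~Lubinsky, Adv. Math. {\bf 219}, 743 (2008).
\bibitem{ELW} B.~Eichinger, M.~Luki\'c, and H.~Woracek, Necessary and sufficient conditions for universality limits, arXiv:2409.18045.
\bibitem{EHL} M.~Erbar, M.~Huesmann, and T.~Lebl\'e, The one-dimensional log-gas free energy has a unique minimiser, arXiv:1812.06929.
\bibitem{DHLM} D.~Dereudre, A.~Hardy, T.~Lebl\'e, and M.~Ma\"{\i}da, DLR equations and rigidity for the Sine-beta process, arXiv:1809.03989.
\bibitem{Ass} T.~Assiotis, Uniqueness for DLR equations of $\Sine$, arXiv:2609.06832.
\bibitem{CL} S.~Chabredier and T.~Lebl\'e, DLR variational principle for the one-dimensional log-gas and another proof of existence of Sine-beta, arXiv:2611.19271.
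\bibitem{BH} P.~Bourgade and J.~Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.
\bibitem{HKM} P.~Hohenberg and W.~Kohn, Phys. Rev. {\bf 136}, B864 (1964); N.~D.~Mermin, Phys. Rev. {\bf 137}, A1441 (1965).
\bibitem{FP} J.~Fr\"ohlich and C.-E.~Pfister, Commun. Math. Phys. {\bf 81}, 277 (1981).
\bibitem{Leb} T.~Lebl\'e, DLR equations, number-rigidity and translation-invariance for infinite-volume limit points of the 2DOCP, arXiv:2410.04958.
\bibitem{KS} R.~Killip and M.~Stoiciu, Duke Math. J. {\bf 146}, 361 (2009).
\bibitem{VV} B.~Valk\'o and B.~Vir\'ag, Invent. Math. {\bf 177}, 463 (2009); F.~Nakano, J. Stat. Phys. {\bf 156}, 66 (2014).
\bibitem{Shef} S.~Sheffield, \emph{Random Surfaces}, Ast\'erisque {\bf 304} (2005).
\bibitem{FKG} C.~M.~Fortuin, P.~W.~Kasteleyn, and J.~Ginibre, Commun. Math. Phys. {\bf 22}, 89 (1971).
\bibitem{Maurey} B.~Maurey, Geom. Funct. Anal. {\bf 1}, 188 (1991).
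\bibitem{Csi} I.~Csisz\'ar, Ann. Probab. {\bf 3}, 146 (1975).
\bibitem{CCL} J.~T.~Chayes, L.~Chayes, and E.~H.~Lieb, Commun. Math. Phys. {\bf 93}, 57 (1984).
\bibitem{HS} M.~Hochman and P.~Shmerkin, Ann. of Math. {\bf 175}, 1001 (2012).
\bibitem{John} S.~G.~G.~Johnston, Log-concavity and concentration bounds for $\beta$-ensemble gaps, arXiv:2601.04869.
\bibitem{Lat} C.~Borell, Ark. Mat. {\bf 12}, 239 (1974); R.~Lata{\l}a, in \emph{Convex Geometric Analysis}, MSRI Publ. {\bf 34}, 123 (1999).
\end{thebibliography}

\end{document}
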